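# Which wrong tree? A misspecified Bayesian analysis resolves polytomies by Huffman's algorithm

Claude

*Autonomous unpublished manuscript*

**Significance.** A Bayesian analysis under a wrong substitution model can give full support to clades that do not exist. We identify these clades for any number of species, when branches are short and the analysis uses the Jukes–Cantor model. The false tree is computed from the true branch lengths by the algorithm that Huffman devised for data compression. The same analysis gives a necessary and sufficient condition for a binary true tree to be recovered.

## Abstract

Yang and Zhu found numerically that, when rate variation among sites is ignored, a star tree for four species is fitted best by trees with a positive internal branch. With more species the binary trees are no longer interchangeable, and one may ask which of them the posterior selects. We answer this for short branches, for analysis under the Jukes–Cantor model, and for data from a general mixture of reversible processes other than Jukes–Cantor. Every polytomy is fully resolved, and the resolution is the Huffman tree for the negative logarithms of the adjacent branch lengths. It depends on neither the kind nor the size of the model violation. Every binary tree is the almost sure limit of the posterior for some star. For a binary true tree whose branch lengths are generic powers of a small parameter, we determine the zone of consistency exactly. Between any two nonadjacent branches there must be a branch whose effective length exceeds the product of theirs in order of magnitude.

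## Introduction

Data simulated on a star tree can give high posterior probability to a binary tree (1–3). Yang and Zhu (4) showed that this paradox takes its most severe form, their type 3, when the competing trees are equally wrong and distinct. Their example (case C) was a star for four species, simulated under the Jukes–Cantor model with gamma rates (JC+Γ) and analyzed under JC. The best-fitting internal branch length was computed to be 0.01037, so the three binary trees have different limits and one of them wins at random. Xia (5) studied the same reluctance of likelihood to return a four-species star. Later work described the bootstrap (6) and the bagged posterior (7) among equally wrong models, taking the set of best-fitting models as given.

A related literature concerns long-branch attraction. Felsenstein (8) found the zone in which parsimony fails for four species, and Hendy and Penny (9) and Kim (10) considered larger trees. Likelihood and distance methods can fail similarly under a wrong model (11–14), as shown mostly for four or five species. Susko (15) studied Bayesian attraction on larger partially resolved trees, where all resolutions fit the data in the limit. Roch and Steel (16) proved inconsistency of concatenation for six species by approximating likelihood with parsimony on short branches, following ref. 17. That approximation has an error of first order in the branch lengths, and cannot rank the resolutions of a polytomy.

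To our knowledge the best-fitting tree has not been identified for a general number of species. Here we identify it in the limit of short branches. We state two theorems and apply them to three problems. Proofs are in the SI Appendix.

## Results

### Problem description

There are $m\ge4$ species. The true unrooted tree $T_g$ has internal nodes of degree at least three and branch lengths

$$t_e=\lambda_e\varepsilon^{w_e},$$

where $\lambda_e,w_e>0$ are fixed and $\varepsilon$ is small.

Each site independently draws a reversible rate matrix $Q$, with stationary distribution $\pi$, and evolves under it on $T_g$. We assume that the entries of $Q$ have finite moments of all orders, that the mean substitution rate is 1, and that with positive probability all off-diagonal entries are positive. The site patterns $x$ then have probabilities $g(x)>0$. Define

$$\mu_k=\tfrac13\,\mathbb E\sum_{i\ne j}\pi_i(3Q_{ij})^k. \tag{1}$$

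This is the $k$th moment of $3Q_{IJ}$, where $I\sim\pi$ and $J$ is uniform on the other nucleotides. That variable is constant only if the process is JC. **We assume throughout that the process is not JC**, so that

$$\mu_1=1,\qquad \mu_{a+b}>\mu_a\mu_b\quad(a,b\ge1). \tag{2}$$

This covers JC+Γ, for which $\mu_2=1+1/\alpha$, as well as invariable sites, transition bias and unequal base frequencies.

The $n$ sites are analyzed under JC without a clock. The prior gives every binary tree positive probability and has a positive continuous density for the branch lengths. A *best fit* is a binary tree with branch lengths that minimize the Kullback–Leibler divergence from $g$. The posterior concentrates on the best-fitting trees (18; Lemma 3). We fix a sufficiently small $\varepsilon$ and then let $n\to\infty$.

A *split* is a division of the species into two nonempty sets. Splits are *compatible* if they can occur in the same tree.

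### Characterization of the best-fitting tree

At a node of $T_g$ of degree at least four, regard each adjacent branch $e$ as a cluster of weight $-\log t_e$. Merge the two lightest clusters, adding their weights, and repeat until three clusters remain. This is Huffman's algorithm (19), and each merge creates a split. Doing this at every polytomy, with ties broken in any way, gives a *Huffman resolution* of $T_g$.

**Theorem 1 (branches of comparable length).** *Let all $w_e=1$. For small $\varepsilon$, every best-fitting tree is a Huffman resolution of $T_g$. The true branches have fitted lengths asymptotic to $t_e$. The branch created by merging clusters $A$ and $B$, which consist of $a$ and $b$ true branches, has fitted length*

$$t^*\sim3(\mu_{a+b}-\mu_a\mu_b)\,\tau,\qquad \tau=\prod_{e\in A\cup B}\frac{t_e}{3}. \tag{3}$$

*If $A\cup B$ contains exactly half of the branches at the node, the product over the other half is added to $\tau$.*

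The mechanism is as follows. Parallel changes on all the branches in $A\cup B$ occur with probability proportional to $\mu_{a+b}$. A JC tree that already fits $A$ and $B$ predicts only $\mu_a\mu_b$. A new branch absorbs the excess, and the most frequent patterns are served first.

Next let the exponents be *generic*, meaning that different sets of true branches have different sums of $w_e$. For a split $R$, let $W(R)$ be the smallest such sum over sets whose removal disconnects the two sides of $R$. The two-state patterns that display $R$ have probability of order $\varepsilon^{W(R)}$.

List all splits, including those that isolate one species, in order of increasing $W$. Keep each split that is compatible with all those kept before it, as in greedy consensus. The kept splits $S_1,\dots,S_{2m-3}$ form a binary tree.

**Theorem 2 (branches of different orders).** *Let the exponents be generic. For small $\varepsilon$, every best-fitting tree contains $S_k$ whenever $S_1,\dots,S_{k-1}$ are all compatible with $T_g$.*

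Thus if no kept split conflicts with $T_g$, the greedy tree is the unique best-fitting tree. Otherwise the first conflicting split is a false clade whose posterior probability tends to 1.

### Problem 1. Star tree with equal branches (equally wrong and distinct trees)

With equal lengths, all Huffman resolutions have one shape. It is the unrooted form of the "greedy from the bottom" tree of ref. 20.

**Corollary 1.** *For a star with equal and sufficiently short branches, the vector of posterior tree probabilities converges in distribution to a unit mass on one tree, chosen uniformly among the Huffman resolutions.*

For short branches, the type-3 behavior of case C therefore holds for every $m\ge4$ and every process considered here. The labels are random but the shape is not (Table 1).

For four species under JC+Γ, eq. 3 gives $t^*\sim2t^2/(3\alpha)$. At $t=0.2$ and $\alpha=1$ this is 0.027, against 0.01037 in ref. 4, so higher-order terms are still substantial at that length.

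### Problem 2. Star tree with unequal branches (one tree less wrong than the others)

**Corollary 2.** *Let $T_g$ be a star, with either all $w_e=1$ and no ties in Huffman's algorithm, or generic exponents. For small $\varepsilon$, the posterior probability of the Huffman resolution tends to 1 almost surely. Every binary tree arises in this way from some star.*

When lengths are comparable, the species are paired in order of branch length, the pairs are paired in order, and so on. This is not simply an attraction among long branches. With seven species, the *shortest* branch becomes the sister of the two longest.

**Table 1.** Limits of the posterior for a star with $t_i=\lambda_i\varepsilon$.

| $m$ | Limit when $\lambda_1>\dots>\lambda_m$ | Tied trees when all $\lambda_i$ are equal | All binary trees |
|---|---|---|---|
| 4 | ((1,2),3,4) | 3 | 3 |
| 5 | ((1,2),(3,4),5) | 15 | 15 |
| 6 | ((1,2),(3,4),(5,6)) | 15 | 105 |
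| 7 | (((1,2),7),(3,4),(5,6)) | 315 | 945 |
| 8 | (((1,2),(3,4)),(5,6),(7,8)) | 315 | 10,395 |
| 9 | (((1,2),9),((3,4),(5,6)),(7,8)) | 11,340 | 135,135 |

### Problem 3. Binary true tree (the zone of consistency)

Write $W_e$ for the value of $W$ at the split of the true branch $e$. We call $\varepsilon^{W_e}$ its *effective length*. It can exceed $\varepsilon^{w_e}$, because parallel changes on other branches may imitate a change on $e$.

**Corollary 3.** *Let $T_g$ be binary, the exponents generic, and $\varepsilon$ small. The posterior probability of $T_g$ tends to 1 almost surely if, for every two branches $e,e'$ without a common node,*

$$\min_{h\text{ strictly between }e\text{ and }e'}W_h<W_e+W_{e'}. \tag{4}$$

*Otherwise it tends to 0, and that of a fixed false split tends to 1.*

For Felsenstein's quartet, with two long branches of length $p$ and three short ones of length $q$, eq. 4 says $q\gg p^2$. To logarithmic accuracy this is his boundary for parsimony (8).

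For larger trees the condition does not reduce to one on quartets. Take the tree $((a,b),c,(d,e))$. Give the branches to $a$ and $e$ exponent 1, the other terminal branches exponent 3, and the stems of $(a,b)$ and $(d,e)$ exponents 1.5 and 2.2. Perturb these slightly to make them generic. Eq. 4 holds, so the tree is recovered. Without species $b$ it fails, because $2.2>1+1$. The criterion thus decides when adding a species to break a long branch (9) restores consistency.

## Discussion

### Reproducible false clades

In the example of Yang and Zhu, independent datasets support different trees, which gives a warning. Problem 2 shows that the warning depends on symmetry. With unequal branches, sufficiently large datasets all agree on the same $m-3$ nonexistent clades. These clades encode only the branch lengths. Datasets with quite different substitution processes will agree too, provided they have the same relative branch lengths.

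### Scope of the results

The theorems concern fixed $m$. How small $\varepsilon$ must be depends on the tree and on the process, and we give no numerical bound. In Theorem 1, a false clade joining $k$ branches gains only order $\varepsilon^k$ in log likelihood per site, so the deeper clades emerge only in very long alignments. Theorem 2 says nothing about splits after the first conflict. We have not treated long branches, or analyses that estimate a rate distribution.

### Non-Bayesian methods

Concentration on the best-fitting trees requires only that the observed pattern frequencies converge to $g$. It therefore also holds for maximum likelihood, and for resamples of growing size. The false clades in Problems 2 and 3 receive limiting support of 100% from the bootstrap and from the bagged posterior.

## SI Appendix

### General theory for short branches

Asymptotic notation refers to $\varepsilon\to0$, and $c,C$ denote positive constants. There are finitely many trees, so it suffices to argue along an arbitrary sequence of values of $\varepsilon$ on which the best-fitting tree $T$ is fixed. We identify branches with their splits. Put $\bar t=\max t_e$ and $\tau_K=\prod_{e\in K}(t_e/3)$.

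A *history* assigns a nucleotide to every node. It *changes* on the branches whose ends differ. An *$R$-pattern* is one of the 12 patterns with one nucleotide on one side of $R$ and a different one on the other. Let $G_R$ be one third of their total probability under $g$.

For $i\ne j$, transition probabilities satisfy $P_{ij}(t)\le t|Q_{ii}|$ and $P_{ij}(t)/t\to Q_{ij}$. Hence a true history changing on $K$ has probability $O(\tau_K)$. Suppose that, seen from some node, all its changes lead from $i$ to $j$. By dominated convergence, its probability summed over the 12 choices of $(i,j)$ is

$$(3+o(1))\,\mu_{|K|}\tau_K. \tag{S1}$$

For a fitted branch $R$ of length $t$, put $u_R=(1-e^{-4t/3})/(1+3e^{-4t/3})\in[0,1]$, so that $t\sim3u_R$ for small $t$. The *weight* of a fitted history is the product of $u_R$ over its changes. Let $Z(x)$ be the total weight of histories giving $x$. The JC probability is $f(x)=\frac14Z(x)\prod_R(1+3u_R)^{-1}$, so a best fit maximizes

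$$\ell(T,u)=\sum_xg(x)\log4f(x)=\sum_xg(x)\log Z(x)-\sum_{R\in T}\log(1+3u_R).$$

Maximizers exist by compactness. For any split $R$, in $T$ or not, write $Z_R$ for the common value of $Z$ on $R$-patterns. For a set $L$ of true branches, let $g_L(x)$ be the probability of obtaining $x$ with changes only on $L$.

**Lemma 1.** *For any tree and any $u$, if $Z_e\ge ct_e$ for all $e\in L$, then $g_L(x)\le CZ(x)$ for all $x$.*

*Proof.* Identify the nucleotides with an abelian group. The sum of histories for $x$ and $y$ is a history for $x+y$, and it changes only where one of them does. Since $u\le1$ and the number of histories is bounded, $Z(x+y)\ge cZ(x)Z(y)$. A true history changing on $K\subseteq L$ gives a constant pattern plus one $e$-pattern for each $e\in K$. Constant patterns have $Z\ge1$, so $Z(x)\ge c\tau_K$. ∎

**Lemma 2.** *At a best fit $(T,u)$:*

*(a) $\max u_R=O(\bar t)$.*

*(b) $Z_R\ge G_R$ for every $R\in T$.*

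*(c) Suppose $T$ contains the splits of $L$, and put $\eta=\sum_{e\notin L}t_e$. Then $u_R=O(G_R+\eta)$ for every $R\in T$. If $u_R>0$ and $\eta=o(u_R)$, then $Z_R\sim G_R$.*

*Proof.* Setting all parameters to $\bar t$ gives $\ell\ge-O(\bar t\log(1/\bar t))$. Since $4f\le1$ and the constant patterns have true probability $1-O(\bar t)$, their fitted probability must tend to 1. All fitted distances between species therefore tend to 0, and so does $\bar u=\max u_R$. Optimality in $u_R$ gives

$$\sum_xg(x)\frac{\partial_RZ(x)}{Z(x)}\le\frac3{1+3u_R},\quad\text{with equality if }u_R>0. \tag{S2}$$

Here $\partial_RZ(x)$ is the indicator that $x$ is an $R$-pattern plus a nonnegative term $O(\bar u)$. Also $u_R\,\partial_RZ\le Z$.

In eq. S2 the constant patterns contribute $o(1)$ and the others $O(\bar t)/u_R$, which proves (a). Keeping only the $R$-patterns proves (b).

For (c), note that $Z_e\ge G_e\ge ct_e$ for $e\in L$, so Lemma 1 applies. Write $g=g_L+(g-g_L)$, where the second part has mass $O(\eta)$. If $u_R>0$, then

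$$3-o(1)\le3G_R/Z_R+O(\bar t)+O(\eta)/u_R.$$

Both claims follow, using $Z_R\ge u_R$ and (b). ∎

### Proof of Theorem 1

**True splits.** Let $N=O(\varepsilon)$ be the probability of a nonconstant pattern. Patterns other than constants and those of true splits have total probability $O(\varepsilon^2)$. A binary refinement of $T_g$ with all parameters equal to $\varepsilon$ therefore has $\ell\ge N\log\varepsilon-O(\varepsilon)$.

If $T$ lacked a true split $e$, Lemma 2(a) would give $Z_e=O(\varepsilon^2)$, and $Z=O(\varepsilon)$ on all nonconstant patterns. Then $\ell(T,u)\le(N+3G_e)\log\varepsilon+O(\varepsilon)$, which is impossible since $G_e\ge c\varepsilon$. So $T$ refines $T_g$.

Now $Z_e=u_e+O(\varepsilon^2)$. Lemma 2(b) gives $u_e>0$, and Lemma 2(c) with $\eta=0$ gives $u_e\sim t_e/3$.

**Other splits.** Any other split $R$ compatible with $T_g$ divides the branches at one node into two groups. Its *size* $|R|\ge2$ is the number of branches in the smaller group. Let $\tau_R$ be $\tau_K$ for that group $K$, or the sum over both groups if they are equally large.

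In a history for an $R$-pattern, each subtree whose species differ from the node needs a change. One change suffices only if it is on the branch adjacent to the node. So eq. S1 gives $G_R\sim\mu_{|R|}\tau_R$. By Lemma 2(c), $u_R=O(\varepsilon^{|R|})$ for such $R\in T$.

**Induction.** For small $\varepsilon$, Huffman's algorithm orders clusters first by their number of branches, and then by decreasing $\tau$. Assume that the splits of $T$ of size less than $k$ are exactly those of size less than $k$ in a run of the algorithm, and that they satisfy eq. 3. This is vacuous for $k=2$.

Let $T^0$ consist of these splits and the true ones. Let $u^0$ be the restriction of $u$ to $T^0$, and $Z^0$ the corresponding weights. Lemma 1 gives $g\le CZ^0$.

At a node with at least four clusters left, any two clusters have total size at least $k$. All new splits there have size at least $k$. Those of size $k$ are the unions of two clusters with total size $k$, which we call *eligible pairs*. The sizes $a\le b$ are the same for all eligible pairs at the node, being the two smallest. Overlapping pairs are incompatible and disjoint pairs are compatible. Two pairs define the same split only when there are exactly four clusters, all of equal size, and the pairs are complementary.

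Consider the subtree of a cluster $A$, including its stem. Let $X_A$ be its total history weight when all its species have the state of the node. Let $Y_A$ be the weight when they all have one other given state. Then $X_A=1+O(\varepsilon)$. For a single true branch, $Y_e\sim t_e/3$. For a merged cluster,

$$Y_{A\cup B}=u_{A\cup B}X_AX_B+(1+2u_{A\cup B})Y_AY_B.$$

By eq. 3 and induction, $Y_A\sim\mu_{|A|}\tau_A$. Summing over the state of the node, the split $R$ of an eligible pair $\{A,B\}$ has

$$Z_R^0=Y_AY_B\prod_{D\ne A,B}X_D+X_AX_B\prod_{D\ne A,B}Y_D+2\prod_DY_D\sim\mu_a\mu_b\tau_R. \tag{S3}$$

The middle term contributes at leading order only in the case of four equal clusters.

Let $(T',u')$ be any extension of $(T^0,u^0)$ with $u'_R=O(\varepsilon^{|R|})$ on its new splits. The best fit is one such extension. If $x$ is an $R$-pattern for a new split of size $k$, then $Z'(x)-Z^0(x)=u'_R+O(\varepsilon^{k+1})$. For other $x$ the difference is $O(\varepsilon^{k+1})$. Since $g\le CZ^0$,

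$$\ell(T',u')-\ell(T^0,u^0)=3\sum_{R\in T',\,|R|=k}\Big[G_R\log\Big(1+\frac{u'_R}{Z^0_R}\Big)-u'_R\Big]+O(\varepsilon^{k+1}). \tag{S4}$$

Each bracket is strictly concave. By eqs. 2 and S3, it is maximized at

$$u'_R=G_R-Z_R^0\sim(\mu_k-\mu_a\mu_b)\tau_R.$$

The maximum is asymptotic to $\gamma\tau_R$, where

$$\gamma=\mu_k\log\frac{\mu_k}{\mu_a\mu_b}-\mu_k+\mu_a\mu_b>0.$$

The numbers $\tau_R/\varepsilon^k$ are constants. Optimality thus forces two things. The size-$k$ branches of $T$ satisfy eq. 3. At each node they also maximize $\sum\tau_A\tau_B$ over all sets of disjoint eligible pairs, where a split among four equal clusters counts as both of its pairs.

It remains to identify the maximizers. If $a<b$, the smallest cluster is unique and belongs to every eligible pair. Its best partner is a cluster of size $b$ with largest $\tau$, which is Huffman's choice.

If $a=b$, a maximizer must use some cluster of size $a$ with largest $\tau$, since otherwise substitution would improve it. Among its pairs $\{A,B\}$ with $\tau_A$ largest, take one with $\tau_B$ largest. Suppose a third cluster $D$ of size $a$ has $\tau_D>\tau_B$. If $D$ is unpaired, replacing $B$ by $D$ increases the sum. If $D$ is paired with $E$, then $\tau_E<\tau_A$, and exchanging partners gains $(\tau_A-\tau_E)(\tau_D-\tau_B)>0$. So $A$ and $B$ are two lightest clusters. Removing them and repeating shows that the pairs are Huffman's, and that at most one cluster of size $a$ is left. This completes the induction. ∎

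### Proof of Theorem 2

**Minimum cuts.** Let $K(R)$ be the unique set of true branches attaining $W(R)$. By minimality, every component of $T_g-K(R)$ contains a species, and every branch of $K(R)$ joins components on opposite sides of $R$. Hence $K(R)$ determines $R$, and $W$ is injective.

Each $R$-pattern has exactly one true history changing precisely on $K(R)$. Its other histories have probability $o(\varepsilon^{W(R)})$. Thus $G_R\asymp\varepsilon^{W(R)}$.

If a history on any tree gives an $R$-pattern and changes on $R_1,\dots,R_p$, then $\bigcup_jK(R_j)$ disconnects the sides of $R$. Therefore

$$W(R)\le\sum_jW(R_j),\quad\text{with equality only if }K(R)=\bigsqcup_jK(R_j). \tag{S5}$$

Fix $\delta>0$ smaller than every gap between the exponent sums of different sets of true branches.

**Induction.** Let $S_1,\dots,S_{k-1}$ be compatible with $T_g$, and call these splits *light*. Assume that each light $R$ belongs to $T$ and satisfies $u_R\asymp\varepsilon^{W(R)}$ and $Z_R\sim G_R$. We prove the same for $S=S_k$, and write $W=W(S)$.

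Let $L$ be the set of true branches whose splits are light. By the greedy rule, every split other than $S$ that is not light, but is compatible with the light splits, has $W(\cdot)\ge W+\delta$. Consequently every true branch outside $L$ has $w_e\ge W$. We distinguish two cases.

- **Case I:** $K(S)$ is a single branch. Then $\eta=O(\varepsilon^W)$.
- **Case II:** $|K(S)|\ge2$. Then $\eta=O(\varepsilon^{W+\delta})$.

Let $\sigma$ be the sum of $u_R$ over the non-light splits of $T$. By Lemma 2(c), $\sigma=O(\varepsilon^W)$. In Case II with $S\notin T$, it gives $\sigma=O(\varepsilon^{W+\delta})$.

Let $Z^0$ denote the weights with all non-light parameters set to zero. Then $0\le Z-Z^0=O(\sigma)$. Taking $u_S=0$ if $S\notin T$, we also have

$$Z_S=u_S+Z^0_S+o(\varepsilon^W). \tag{S6}$$

**The light splits underpredict $S$.** We claim that

$$Z^0_S/G_S\to0\ \text{ in Case I},\qquad\limsup Z^0_S/G_S<1\ \text{ in Case II}. \tag{S7}$$

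In Case I, equality in eq. S5 would require $S$ itself to be light. So every history counted in $Z^0_S$ has weight $o(\varepsilon^W)$.

In Case II, insert the light splits into $T_g$, giving any new branches length zero and excluding them from cuts. Contracting all non-light branches yields a tree $T^0$, in which species may sit at internal nodes. Since $S$ is compatible with $T^0$ but is not in it, $T^0$ has a node $v$ such that each subtree hanging from $v$ has all its species on one side of $S$. Let $H$ be the connected part that was contracted to $v$.

Every $e\in K(S)$ has $w_e<W$ and so is light. Thus $H$ lies in one component of $T_g-K(S)$. Write $S=U|U'$, with that component on the side $U'$. Any species at $v$ belongs to $U'$. The set $U$ is the union of the species sets $A_1,\dots,A_p$ of subtrees at $v$, and $p\ge2$ because $S$ is not light.

By minimality, $K(S)$ lies in these $p$ subtrees, and none of its branches lies beyond another as seen from $H$. The part $K_j$ in subtree $j$ separates $A_j$ from the other species. Hence $\sum_jW(A_j)\le W$, and eq. S5 forces

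$$K_j=K(A_j),\qquad W=\sum_jW(A_j). \tag{S8}$$

Applying eq. S1 from a node of $H$ gives

$$\prod_jG_{A_j}\sim\rho\,G_S,\qquad\rho=\frac{\prod_j\mu_{|K_j|}}{\mu_{|K(S)|}}<1,$$

where the inequality follows from eq. 2.

Now consider the histories counted in $Z_S^0$. Those in which $v$ has the state of $U'$ contribute at most $(1+o(1))\prod_jZ_{A_j}\sim\rho G_S$.

Any other history changes on a light split $R$ in a subtree on the side $U'$. That subtree does not contain all of $U'$, since $S$ is not light. So $R$ separates two species of $U'$, whereas $K(S)$ does not. Thus $K(R)\not\subseteq K(S)$, and by eq. S5 the history has weight $o(\varepsilon^W)$. This proves eq. S7.

**The tree $T$ contains $S$.** Suppose it does not. Take a binary tree $T'$ containing $S$ and the light splits. Keep the light parameters, put $u'_S=G_S-Z_S^0$, and set all other parameters to $\varepsilon^{W+\delta}$. Then $Z'\ge Z^0$, $Z'\ge\varepsilon^C$ and $Z'_S\ge G_S$. We bound the four parts of $\ell(T',u')-\ell(T,u)$.

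1. The $S$-patterns contribute at least $3G_S\log(G_S/Z_S)$.
2. For $e\in L$ we have $Z^0_e\ge u_e\ge ct_e$, so $g_L\le CZ^0$ by Lemma 1. On the other patterns, $g_L$ therefore contributes at least $-\sum_xg_L(Z-Z^0)/Z^0\ge-C\sigma$.
3. On those patterns $g-g_L$ has mass $O(\varepsilon^{W+\delta})$. It contributes at least $-C\varepsilon^{W+\delta}\log(1/\varepsilon)$.
4. The normalizing terms contribute at least $-3(G_S-Z_S^0)-O(\varepsilon^{W+\delta})$.

Put $y=Z_S/G_S$, which equals $Z^0_S/G_S+o(1)$ by eq. S6. Then

$$\ell(T',u')-\ell(T,u)\ge3G_S(y-1-\log y)-C\sigma-o(\varepsilon^W).$$

In Case I, $y\to0$ and $\sigma=O(G_S)$. In Case II, $\limsup y<1$ and $\sigma=o(G_S)$. In both cases the right side is eventually positive, contradicting optimality.

Hence $S\in T$. Lemma 2(b) with eqs. S6 and S7 gives $u_S\ge c\varepsilon^W$, and we already know $u_S=O(\varepsilon^W)$. Lemma 2(c) then gives $Z_S\sim G_S$, after adding the branch of $S$ to $L$ in Case I. ∎

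### From best fits to posterior probabilities

Now fix $\varepsilon$ and let $n\to\infty$. Let $\hat g$ be the observed pattern frequencies, $\ell_n=\sum_x\hat g(x)\log4f(x)$, and $M_T=\int e^{n\ell_n}\,d(\text{prior on }u)$. Up to a common factor, $M_T$ is the marginal likelihood of $T$.

**Lemma 3.** *The total posterior probability of the best-fitting trees tends to 1 almost surely.*

*Proof.* We have $g>0$ and $\log4f\le0$. So for any $\beta>0$, almost surely for large $n$, $(1+\beta)\ell\le\ell_n\le(1-\beta)\ell$ at all parameter values. Every neighborhood of a maximizer has positive prior mass. Hence $n^{-1}\log M_T\to\max_u\ell(T,u)$. ∎

### Analysis of Problem 1

With equal lengths, all clusters of a given size are made from clusters of the same two sizes. By induction, all Huffman resolutions have one shape. Theorem 1 and symmetry show that they are exactly the best-fitting trees. Theorem 1 also shows that all best fits have positive finite branch lengths.

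For such a tree $T$, let $F_T$ be the compact set of vectors $(\log4f(x))_x$ at its best fits, and put $\phi_T(\xi)=\max_{y\in F_T}\xi\cdot y$. The sets $F_T$ are disjoint. Indeed, a JC distribution determines the distances between species, and these determine a binary tree with positive finite branch lengths.

Let $\xi_n=\sqrt n(\hat g-g)$ and $\ell^*=\max\ell$. Then

$$\log M_T=n\ell^*+\sqrt n\,\{\phi_T(\xi_n)+o_p(1)\}.$$

For the upper bound, $M_T$ is at most the maximized likelihood, whose maximizer approaches the set of best fits. For the lower bound, integrate over a ball of radius $1/n$ around a best fit attaining $\phi_T(\xi_n)$. This costs $O(\log n)$.

The vector $\xi_n$ converges in distribution to a Gaussian $\xi$ with a density on the hyperplane $\sum_x\xi(x)=0$. The convex function $\max_T\phi_T$ is differentiable almost everywhere on that hyperplane. At such a point, any two maximizing vectors differ by a constant. They are then equal, because probabilities sum to 1.

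So almost surely one tree has strictly the largest $\phi_T(\xi)$. Its lead in $\log M_T$ is of order $\sqrt n$. By symmetry, every Huffman resolution is equally likely to be that tree. This proves Corollary 1. ∎

### Analysis of Problem 2

When all $w_e=1$, apply Theorem 1 and Lemma 3.

For generic exponents, $W(R)$ is the smaller of the exponent sums on the two sides of $R$. While at least four clusters remain, each new internal split has at least two clusters on each side. The next one kept is therefore the union of the two lightest clusters. For small $\varepsilon$, exponent sums and sums of $-\log t_e$ have the same order, so the greedy tree is the Huffman resolution. Every split is compatible with a star, and Theorem 2 and Lemma 3 apply.

To realize a given binary tree we use the idea of Gallager's sibling property (21). Root the tree on a branch and draw it in the plane. Give each internal node the sum of its children's exponents. Working upward from the deepest level, choose the leaf exponents so that the values at depth $d$ increase strictly from left to right and lie in $(0.9\cdot2^{-d},\,1.1\cdot2^{-d})$. This is possible because internal nodes inherit both properties from the level below, and leaves can be interpolated between them.

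Huffman's algorithm then merges siblings, level by level. The conditions are open, so the exponents may be taken generic. This proves Corollary 2. ∎

### Analysis of Problem 3

By Theorem 2 and Lemma 3, it suffices to show that the greedy tree equals $T_g$ if and only if eq. 4 holds.

Suppose the greedy tree is $T_g$, and let $e,e'$ have no common node. Let $R$ separate the species beyond $e$ and beyond $e'$ from all the others. This split is false, and it conflicts exactly with the branches between $e$ and $e'$. Since it was rejected, one of these branches $h$ has $W_h<W(R)$. By eq. S5, $W(R)\le W_e+W_{e'}$, which gives eq. 4.

Conversely, suppose some false split is kept, and let $S$ be the first. It falls under Case II, and $H$ is a subtree of $T_g$. By eq. S8, two light branches $e,e'$ adjoin $H$ and satisfy $W_e+W_{e'}\le W(S)$.

If they shared a node, the third branch $h$ at that node would have $W_h\le W_e+W_{e'}\le W(S)$, and so would be light. Then $H$ would be a single node of degree three, which admits no new split. Hence $e$ and $e'$ have no common node.

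Every branch $h$ between them lies in $H$, so $W_h>W(S)\ge W_e+W_{e'}$. Thus eq. 4 fails. This proves Corollary 3. ∎
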